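# Inverse Problems with Random Generative Priors and Deterministic Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signals in the range of a random ReLU network can be recovered in polynomial time from few measurements, provided that the measurements are random as well. This excludes most imaging devices, whose forward maps are fixed by physics.

We show that the randomness of the network is enough. For latent dimension $k$ and depth $d\ge3$, a perturbed gradient method recovers the signal through any fixed matrix of rank $\gtrsim kd^4\log d$. It also solves Fourier phase retrieval from the magnitudes at any fixed set of that many non-zero frequencies. Both results follow from one theorem on Lipschitz forward maps, and their dependence on $k$ is optimal.

## 1 Introduction

We study inverse problems with a generative prior. Given a network $G:\mathbb R^k\to\mathbb R^n$, a forward map $\mathcal F:\mathbb R^n\to\mathbb R^m$ and data

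$$y=\mathcal F(G(x^*))+\eta, \tag{1}$$

the task is to find the latent vector $x^*$ and the signal $G(x^*)$. If $\mathcal F$ is a Gaussian matrix, roughly $kd\log n$ measurements determine the signal [3], but the corresponding least squares problem is non-convex. Hand and Voroninski [8] showed that its landscape is benign if the weights of $G$ are Gaussian too. Convergent algorithms followed, for linear measurements [9] and for their magnitudes [7].

These results use two sources of randomness. The weights are random as a model for the prior. The measurements are random so that they act as a near isometry on the range of $G$. The second assumption is hard to justify. A blur kernel, a set of tomography angles or an MRI trajectory is deterministic and often badly conditioned. Diffraction imaging observes Fourier magnitudes, not Gaussian ones. This leaves the question of *which fixed forward maps allow efficient recovery under a random generative prior*.

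For matrices the answer is, up to factors of the depth, all those that have enough rank:

- Rank $\gtrsim kd^4\log d$ is sufficient (Corollary 4.1), and rank $k$ is necessary.
- If only the magnitudes $|AG(x^*)|$ are observed, the same bound on the stable rank is sufficient, provided each row is real or sums to zero. This covers every set of non-zero Fourier frequencies, without masks or oversampling (Corollary 4.2).

Section 2 extends the stable rank to non-linear maps. Section 3 contains the algorithm and the main theorem, and Section 4 the applications. Proofs are collected in the appendices.

**Efficient Recovery.** The width requirements of [8, 9] were relaxed in [5, 6, 10]; see [15] for a survey. The isometry conditions on the measurements in this literature are verified by drawing the matrix at random. A few deterministic cases reduce to known ones. A pixel mask only deletes rows of the last layer, and for convolutional networks it is treated in [12]. If the last layer has no activation, a fixed matrix times its weights is again Gaussian. To our knowledge, no efficient guarantee was known for the networks of [8] with a general fixed matrix, with Fourier magnitudes, or with a general non-linear forward map.

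**Structured Measurements.** Guarantees for exact or approximate global minimizers are available for randomly subsampled isometries [2] and for products of a fixed and a subgaussian matrix [13]. Both use random measurements. For Fourier magnitudes, [1] proves uniqueness under generic semi-algebraic and ReLU priors, without an efficient algorithm.

**Random Linear Priors.** For priors $Xz$ with a random matrix $X$ and sparse $z$, it is known that the prior can supply the randomness: $AX$ is a restricted isometry, up to scaling, if $A$ has large stable rank [11]. In [18] this is combined with a left preconditioner, a device that we use in Corollary 4.1. In that setting recovery is a convex problem. Here the loss is non-convex and the forward map may be non-linear, so we have to control gradients, which are discontinuous.

### 1.1 Notations

The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim,\sim$ hide such constants. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The modulus $|\cdot|$ and $\sigma(s)=\max(s,0)$ act entrywise. The set $\operatorname{Cap}(x,R)$ contains the unit vectors whose angle to $x$ is at most $R$.

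## 2 Networks and Forward Maps

### 2.1 The Prior

Let $k\ge2$, $d\ge3$, $n_0=k$ and $n_d=n$. The matrices $W_i\in\mathbb R^{n_i\times n_{i-1}}$ have independent standard Gaussian entries, and

$$h_0(x)=x,\qquad h_i(x)=\sqrt{2/n_i}\,\sigma(W_ih_{i-1}(x))\quad(i<d),\qquad G(x)=\sigma(W_dh_{d-1}(x)).$$

Up to scaling this is the model of [8], except that the widths need not increase. The forward map does not depend on the weights. We abbreviate

$$\Psi=\mathcal F\circ\sigma,\qquad f=\mathcal F\circ G .$$

### 2.2 Stable Rank of a Non-Linear Map

The following assumptions involve three numbers $L,\Lambda,\gamma>0$.

- **(A1)** $\Psi(sz)=s\Psi(z)$ for all $s\ge0$.
- **(A2)** $\Psi$ is $L$-Lipschitz and $\|D\Psi\|_F\le\Lambda$ almost everywhere.
- **(A3)** For jointly Gaussian standard vectors $g,g'$ with $\mathbb E\,g'g^T=\frac14I$,
$$\mu^2:=\mathbb E\langle D\Psi(g),D\Psi(g')\rangle\ \ge\ \Lambda^2/\gamma^2 .$$

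We call $\Lambda^2/L^2$ the *stable rank*. The number $\gamma\ge1$ measures how much of the Jacobian is lost when noise is added to its argument. For a matrix $\mathcal F=A$ we have $D\Psi(g)=A\operatorname{diag}(1_{g>0})$, so we can take

$$L=\|A\|,\qquad\Lambda=\|A\|_F,\qquad\gamma=2. \tag{2}$$

For non-linear maps, a variance bound is enough to verify (A3). The following lemma is proved in Appendix B.

**Lemma 2.1.** *Assume (A2) and let $v=\mathbb E\|\Psi(g)-\mathbb E\Psi(g)\|^2>0$. Then $v\,4^{1-\Lambda^2/v}\le\mu^2\le v$. In particular, if $v\gtrsim\Lambda^2$, then (A3) holds with $\gamma\lesssim1$.*

## 3 Recovery

### 3.1 Algorithm

By (A1), the direction and the length of $x^*$ can be found separately. Let $P_z$ be the orthogonal projector onto $f(z)^\perp$. The vector $Df(z)^TP_zy$ is a positive multiple of the gradient of the cosine between $f(z)$ and $y$. It is orthogonal to $z$, because $Df(z)z=f(z)$. We follow it along the sphere, but always evaluate it at a randomly perturbed point.

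For small absolute constants $c_1,c_2$, set

$$\chi=\frac{c_1}{(\gamma d)^2},\qquad\delta=\frac{\chi^2}{32},\qquad r_0=\frac{c_2}{(\gamma d)^2}.$$

**Algorithm 1.**

```
function Descend(x, r)
    R ← π/2
    loop
        draw z uniformly from Cap(x, δR)
        if R ≤ r then return z
        v ← Df(z)ᵀ P_z y
        x ← cos(χR/4) z + sin(χR/4) v/‖v‖      (x ← z if v = 0)
        R ← (1 − δ) R

function Recover(y, ε)
    z₊ ← Descend(e₁, r₀),   z₋ ← Descend(−e₁, r₀)
    x ← the point z ∈ {z₊, z₋} with the smaller ‖P_z y‖
    z ← Descend(x, r₀ε)
    return (‖y‖ / ‖f(z)‖) z
```

### 3.2 Results

**Theorem 3.1.** *Assume (A1)–(A3). Let $0<\varepsilon\le1$ and*

$$t\ge C\big(k\log(\gamma d)+\log\log(3/\varepsilon)\big),\qquad \frac{\Lambda^2}{L^2}\ge C\gamma^4d^4t,\qquad \min_{0<i<d}n_i\ge Cd^6t. \tag{3}$$

*Fix $x^*\ne0$. The noise may depend on the weights and satisfies*

$$\|\eta\|\le c\,\varepsilon\,\gamma^{-4}d^{-5}\Lambda\|x^*\|. \tag{4}$$

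*Then, with probability at least $1-e^{-t/2}$, the output $\hat x$ of Algorithm 1 satisfies*

$$\|\hat x-x^*\|\le\varepsilon\|x^*\|,\qquad\|G(\hat x)-G(x^*)\|\le\varepsilon\|G(x^*)\|.$$

*The algorithm uses $O(\gamma^4d^4\log(\gamma d/\varepsilon))$ forward and backward passes through $f$.*

The choice $t\sim k\log(\gamma d)$ already allows every $\varepsilon\ge\exp(-d^k)$. With an additional logarithm of the widths, as in [8, 9], one network works for all signals.

**Corollary 3.2.** *Let $N=\max_in_i$ and assume in addition that $t\ge Ck(d\log N+\log(\gamma/\varepsilon))$. With probability at least $1-2e^{-t/8}$, the weights have the following property. For every $x^*\ne0$ and every $\eta$ with (4), Algorithm 1 achieves $\|\hat x-x^*\|\le2\varepsilon\|x^*\|$ with probability at least $1-e^{-t/4}$ over its own draws.*

**Remark 3.3.** A continuous map from an open subset of $\mathbb R^k$ to $\mathbb R^m$ cannot be injective if $m<k$. Hence the linear dependence on $k$ is optimal. The independence of $\mathcal F$ and the weights is also needed. Otherwise a matrix of rank $n-k$ could annihilate the linear piece of the range of $G$ that contains $G(x^*)$.

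### 3.3 Proof Idea

Let $g,g^*$ be the normalized pre-activations of the last layer at $z$ and $x^*$. The useful part of the gradient is proportional to

$$S(g)=\big\langle D\Psi(g),\ \mathbb E[D\Psi(g^*)\mid g]\big\rangle .$$

Two hidden layers force the correlation of $g$ and $g^*$ above $1/4$, and then $\mathbb ES\ge\mu^2$. Gaussian concentration does not apply to $S$, because $D\Psi$ is merely measurable. However, for a fixed matrix $B$, the function $\langle B,D\Psi\rangle$ is a divergence, and a change of variables shows that it concentrates. We reduce $S$ to this case by letting $g$ and $g^*$ branch off from a common Brownian path.

This controls the gradient at each fixed $z$. A net cannot extend the bound to all $z$, and the perturbation makes this unnecessary. The points where the bound fails fill an exponentially small fraction of each cap around $x^*$, so the algorithm is unlikely to draw one.

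## 4 Applications

### 4.1 Linear Measurements

By (2), Theorem 3.1 applies to every matrix with $\|A\|_F^2/\|A\|^2\ge Cd^4t$. Preconditioning replaces the stable rank by the rank.

**Corollary 4.1.** *Let $A$ have singular values $s_1\ge s_2\ge\dots$, and let $t$ and the widths satisfy (3) with $\gamma=2$. If*

$$Cd^4t\le r\le\operatorname{rank}A,\qquad\|\eta\|\le c\,\varepsilon\,d^{-5}\sqrt r\,s_r\|x^*\|,$$

*then $x^*$ is recovered from $y=AG(x^*)+\eta$ with the guarantees of Theorem 3.1, after one singular value decomposition.*

*Proof.* Let $U_r\Sigma_rV_r^T$ be the truncated decomposition. Multiplying $y$ by $\Sigma_r^{-1}U_r^T$ gives measurements with matrix $V_r^T$ and noise of norm at most $\|\eta\|/s_r$. For this matrix $L=1$ and $\Lambda=\sqrt r$. ∎

Deblurring, super-resolution, tomography with limited angles and arbitrary MRI sampling patterns are all of this form.

### 4.2 Phase Retrieval

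**Corollary 4.2.** *Let each row of $A\in\mathbb C^{m\times n}\setminus\{0\}$ be real or sum to zero. Then $\mathcal F(z)=|Az|$ satisfies (A1)–(A3) with $L=\|A\|$, $\Lambda=\|A\|_F$ and $\gamma\lesssim1$. In particular, Theorem 3.1 applies to the magnitudes of the discrete Fourier transform at any $m\ge Cd^4t$ distinct non-zero frequencies, in any spatial dimension.*

*Proof.* The coordinate of $\Psi$ that belongs to a row $a$ is $\|a\|$-Lipschitz, which gives the value of $\Lambda$. Its variance is $\gtrsim\|a\|^2$ by Lemma B.3, so Lemma 2.1 bounds $\gamma$. The rows of the unitary Fourier matrix at non-zero frequencies are orthonormal and sum to zero. Hence $m$ of them have stable rank $m$. ∎

### 4.3 Maps without Homogeneity

If the network normalizes its last hidden layer, (A1) can be dropped.

**Corollary 4.3.** *Let $f(x)=\Psi\big(W_dh_{d-1}(x)/\|h_{d-1}(x)\|\big)$ for any $\Psi$ with (A2) and (A3). Let $\|x^*\|=1$ and $y=f(x^*)+\eta$, and assume (3) and (4). In Algorithm 1, replace $P_zy$ by $y-f(z)$ and return $z$ without rescaling. Then $\|z-x^*\|\le\varepsilon$ with probability at least $1-e^{-t/2}$.*

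Here $0/0=0$. An example is $\Psi(g)=A\tanh(g)$, for which $\mu\ge\|A\|_F\,\mathbb E\tanh'(g_1)$ and thus $\gamma\lesssim1$.

## 5 Conclusion

Under a random generative prior, efficient recovery does not need random measurements. For matrices it is decided by the rank, up to factors of the depth. For non-linear maps, a large stable rank and bounded $\gamma$ are sufficient. Several questions remain:

- The powers of $d$ and the constants are not optimized.
- The weights are Gaussian. Fixed trained layers can be appended to the network as part of $\mathcal F$, but fully trained networks are not covered.
- Discontinuous measurements, such as quantization, violate (A2).

## A Details and Proofs

After rescaling, $L=1$ and $\|x^*\|=1$. By (3) we have $1\le t\le\Lambda^2$. We turn moment bounds into tail bounds by $\Pr[\|X\|>e\|X\|_{L^t}]\le e^{-t}$. Sections A.1 and A.2 do not use (A1).

### A.1 Jacobians of Lipschitz Maps

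The change of variables in the next proof is a standard tool on Wiener space [16].

**Lemma A.1.** *Let $\xi$ be standard Gaussian, $\Phi$ be $1$-Lipschitz, and $B$ a matrix with $\|B\|\le1$ and $\|B\|_F\le\Lambda$. With $\beta=\mathbb E\langle B,D\Phi(\xi)\rangle$,*

$$\|\langle B\xi,\Phi(\xi)\rangle-\beta\|_{L^t}\lesssim\sqrt t\,(\Lambda+\|\mathbb E\Phi\|), \tag{5}$$

$$\|\langle B,D\Phi(\xi)\rangle-\beta\|_{L^t}\lesssim\sqrt t\,\Lambda. \tag{6}$$

*Proof.* Let $V=B^T(\Phi-\mathbb E\Phi)$. This map is $1$-Lipschitz, and $\|DV\|_F\le\Lambda$. By Lemma B.1, both $V(\xi)$ and $B\xi$ have $L^{2t}$ norm $\lesssim\Lambda$.

Gaussian integration by parts shows that $\langle B\xi,\Phi(\xi)\rangle$ has mean $\beta$. Its gradient is $V+B^T\mathbb E\Phi+D\Phi^TB\xi$, so Lemma B.1 gives (5).

For (6), we may assume $\mathbb E\Phi=0$. Let $|\lambda|\le1/2$. Then $\xi\mapsto\xi-\lambda V(\xi)$ is a bi-Lipschitz bijection, and changing variables in the Gaussian integral gives

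$$\mathbb E\Big[\det(I-\lambda DV)\,e^{\lambda\langle\xi,V\rangle-\lambda^2\|V\|^2/2}\Big]=1 .$$

For $\|M\|\le1/2$ we have $\log\det(I-M)\ge-\operatorname{tr}M-\|M\|_F^2$. This follows from the power series, since $|\operatorname{tr}M^j|\le\|M\|_F^2\|M\|^{j-2}$ for $j\ge2$. Hence, with $Y=\langle\xi,V\rangle-\operatorname{tr}DV$, the variable

$$X_\lambda=\lambda Y-\lambda^2\big(\|V\|^2/2+\Lambda^2\big)$$

satisfies $\mathbb Ee^{X_\lambda}\le1$, and therefore $\|(X_\lambda)_+\|_{L^t}\lesssim t$. The choices $\lambda=\pm\sqrt t/(2\Lambda)$ give

$$\|Y\|_{L^t}\lesssim t/|\lambda|+|\lambda|\Lambda^2\lesssim\sqrt t\,\Lambda .$$

Since $Y=\langle B\xi,\Phi\rangle-\langle B,D\Phi\rangle$, (6) follows from (5). ∎

**Lemma A.2.** *Let $g,g^*$ be jointly Gaussian standard vectors with $\mathbb E\,g^*g^T=\rho I$ and $1/4\le\rho<1$. Then $S(g)=\langle D\Psi(g),\mathbb E[D\Psi(g^*)\mid g]\rangle$ satisfies*

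$$\|(\mu^2-S(g))_+\|_{L^t}\lesssim\sqrt t\,\Lambda .$$

*Proof.* Let $Z_s$ be a Brownian motion and $g=Z_1$. Let $g^*$ be the endpoint of an independent continuation of $Z$ after time $\rho$. Define the martingale

$$M_s=\mathbb E[D\Psi(Z_1)\mid Z_s]=D\Psi_s(Z_s),\qquad\Psi_s(z)=\mathbb E\,\Psi(z+\sqrt{1-s}\,\xi).$$

Each $\Psi_s$ is $1$-Lipschitz, and $\|M_s\|\le1$, $\|M_s\|_F\le\Lambda$. Two continuations are conditionally independent given their branching point, so

$$S(g)=\mathbb E[\langle M_1,M_\rho\rangle\mid g],\qquad\mathbb E\|M_{1/4}\|_F^2=\mu^2. \tag{7}$$

Let $s<s'$ and condition on $Z_s$. Apply (6) with $B=M_s$ and $\Phi(\xi)=\Psi_{s'}(Z_s+\sqrt{s'-s}\,\xi)/\sqrt{s'-s}$. This shows that $E_{s,s'}=\langle M_s,M_{s'}\rangle-\|M_s\|_F^2$ has $L^t$ norm $\lesssim\sqrt t\Lambda$. For $s=s'$ it vanishes. Expanding $\|M_\rho-M_{1/4}\|_F^2\ge0$ gives

$$\langle M_1,M_\rho\rangle=\|M_\rho\|_F^2+E_{\rho,1}\ \ge\ \|M_{1/4}\|_F^2+2E_{1/4,\rho}+E_{\rho,1}.$$

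It remains to control $\|M_{1/4}\|_F^2$. We have

$$D\Psi_s(z)=(1-s)^{-1/2}\,\mathbb E\big[\Psi(z+\sqrt{1-s}\,\xi)\,\xi^T\big].$$

The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality yields $\|D\Psi_s(z)-D\Psi_s(z')\|_F\le\|z-z'\|/\sqrt{1-s}$. Thus $\|M_{1/4}\|_F^2$ is a $C\Lambda$-Lipschitz function of $Z_{1/4}$. By Lemma B.1 and (7), its $L^t$ distance to $\mu^2$ is $\lesssim\sqrt t\Lambda$.

Together, $\|(\mu^2-\langle M_1,M_\rho\rangle)_+\|_{L^t}\lesssim\sqrt t\Lambda$. Conditional Jensen and (7) transfer this bound to $S(g)$. ∎

### A.2 The Output Layer

**Lemma A.3.** *Let $h,h^*$ be unit vectors with angle $\theta>0$ and $\cos\theta\ge1/4$. Let $u\perp h$ with $\|u\|\le2$. For a standard Gaussian matrix $W$, set*

$$g=Wh,\qquad J=D\Psi(g),\qquad\Delta=\Psi(Wh^*)-\Psi(g).$$

*Let $P$ be an orthogonal projector that depends only on $g$ and has a kernel of dimension at most one. With probability at least $1-Ce^{-t}$,*

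$$\|JWu\|\lesssim\Lambda,\qquad\|\Delta\|\lesssim\Lambda\theta,\qquad\|\Psi(g)\|\ge\mu-C\sqrt t,$$

*and, if $a=\langle u,h^*\rangle\ge0$,*

$$\langle JWu,P\Delta\rangle\ge a\mu^2-C\sqrt t\,\Lambda\theta. \tag{8}$$

*Proof.* The vector $Wu$ is independent of $g$, so the first bound follows from Lemma B.1. For the third, $\|\Psi(g)\|$ is $1$-Lipschitz, and its second moment is at least $\mu^2$ by Lemma 2.1.

Write $h^*=h\cos\theta+w\sin\theta$ with a unit vector $w\perp h$. Let $\xi=Ww$ and $g_s=g\cos s+\xi\sin s$. Almost surely $\Delta=\int_0^\theta D\Psi(g_s)\dot g_s\,ds$. For each $s$, the vector $\dot g_s$ is standard Gaussian and independent of $g_s$. Hence

$$\|\Delta\|_{L^t}\lesssim\Lambda\theta, \tag{9}$$

which gives the second bound.

Now condition on $g$. The map $\Phi(\xi)=\Delta/\sin\theta$ is $1$-Lipschitz, with Jacobian $D\Psi(Wh^*)$. Split $u=(a/\sin\theta)w+u^\perp$ with $u^\perp\perp h,w$. Then

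$$\langle JWu,P\Delta\rangle=a\langle PJ\xi,\Phi(\xi)\rangle+\langle Wu^\perp,J^TP\Delta\rangle .$$

Given $g$ and $\xi$, the last term is a centered Gaussian with standard deviation at most $2\|\Delta\|$. It is therefore $O(\sqrt t\Lambda\theta)$ with the required probability.

For the other term, (9) and Jensen's inequality give $\|\mathbb E[\Phi\mid g]\|\lesssim\Lambda$ with probability at least $1-e^{-t}$. By (5) with $B=PJ$, the inner product is then within $C\sqrt t\Lambda$ of

$$\big\langle PJ,\ \mathbb E[D\Psi(Wh^*)\mid g]\big\rangle\ \ge\ S(g)-1 .$$

The inequality holds because $I-P$ has rank at most one and both Jacobians have norm at most one. Lemma A.2 and $a\le2\theta$ imply (8). ∎

### A.3 The Hidden Layers

The errors in this section must be proportional to the angle between the two inputs. Define

$$\kappa(\theta)=\int_0^\theta(1-s/\pi)\sin s\,ds .$$

**Lemma A.4.** *Let $h,h^*$ be unit vectors with angle $\theta>0$, and let $u\perp h$. Let $W$ be standard Gaussian with $n'$ rows, and assume $C\sqrt{t/n'}\le\nu\le1/10$. Set $q=\sqrt{2/n'}\,\sigma(Wh)$ and define $q^*$ likewise. Let $\theta'$ be their angle, and $u'$ the derivative of $q/\|q\|$ in direction $u$. With probability at least $1-Ce^{-t}$:*

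1. *$\|q\|,\|q^*\|\in[1-\nu,1+\nu]$ and $\big|\|q^*\|/\|q\|-1\big|\le\nu\theta$.*
2. *$|1-\cos\theta'-\kappa(\theta)|\le\nu\kappa(\theta)$.*
3. *$\|u'\|\le(1+\nu)\|u\|$ and $\langle u',q^*/\|q^*\|\rangle\ge(1-\theta/\pi)\langle u,h^*\rangle-\nu\theta\|u\|$.*

*Proof.* Assume $\|u\|=1$. Let $p=q^*-q$ and $\dot q=\sqrt{2/n'}\operatorname{diag}(1_{Wh>0})Wu$. The entries of $q,q^*,\dot q$ have subgaussian norm $\lesssim1/\sqrt{n'}$, and those of $p$ have norm $\lesssim\theta/\sqrt{n'}$.

The arc-cosine kernel formula [4] states $\mathbb E\langle q,q^*\rangle=1-\kappa(\theta)$. Integration by parts in direction $u$ gives $\mathbb E\langle\dot q,q^*\rangle=(1-\theta/\pi)\langle u,h^*\rangle$. With $\nu_0=\sqrt{t/n'}$, Bernstein's inequality [17] now yields

$$\|q\|^2,\ \|q^*\|^2,\ \|\dot q\|^2=1+O(\nu_0),\qquad\langle\dot q,q\rangle=O(\nu_0),\qquad\langle p,q+q^*\rangle=O(\nu_0\theta),$$

$$\|p\|^2=2\kappa(\theta)+O(\nu_0\theta^2),\qquad\langle\dot q,p\rangle=(1-\theta/\pi)\langle u,h^*\rangle+O(\nu_0\theta).$$

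Item 1 follows because $\langle p,q+q^*\rangle=\|q^*\|^2-\|q\|^2$. Item 2 follows from $\kappa(\theta)\sim\theta^2$ and

$$2\|q\|\|q^*\|(1-\cos\theta')=\|p\|^2-(\|q^*\|-\|q\|)^2 .$$

Finally, $\|q\|u'$ is the projection of $\dot q$ onto $q^\perp$, so

$$\|q\|\langle u',q^*\rangle=\langle\dot q,p\rangle-\langle\dot q,q\rangle\langle q,p\rangle/\|q\|^2 .$$

With $\|p\|\lesssim\theta$ and $|\langle u,h^*\rangle|\le\theta$, this gives Item 3. ∎

Fix a unit vector $z$ at angle $\theta\in(0,\pi)$ from $x^*$, and let $\ell=d-1$. Write $h_i=h_i(z)$ and $h_i^*=h_i(x^*)$, and let $\theta_i$ be their angle. For a unit vector $u\perp z$, let $u_i$ be the derivative of $h_i/\|h_i\|$ in direction $u$. The unit tangent at $z$ towards $x^*$ is $u^*=(x^*-z\cos\theta)/\sin\theta$. Set $a_i=\langle u_i^*,h_i^*/\|h_i^*\|\rangle$.

**Lemma A.5.** *For fixed $z$ and $u$, with probability at least $1-Cde^{-t}$,*

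$$\|h_\ell\|\sim\|h_\ell^*\|\sim1,\qquad\|h_\ell^*\|/\|h_\ell\|=1+O(\theta),\qquad\|u_\ell\|\le2,$$

$$\theta d^{-3/2}\lesssim\theta_\ell\lesssim\theta,\qquad\cos\theta_\ell\ge1/4 .$$

*If $\theta\le2\pi/3$, then also $a_\ell\gtrsim(\theta_\ell+\theta/d)/d^2$.*

*Proof.* Apply Lemma A.4 to $u$ and $u^*$ on each layer, conditionally on the previous layers. By (3), we may take $\nu=c/d^3$ with $c$ as small as needed.

Let $b=3\pi/\theta\ge3$. Item 2 and Lemma B.2 give $3\pi/\theta_{i+1}\ge(3\pi/\theta_i+1)/(1+\nu)$. By induction,

$$\theta_i\le(1+2\nu d)\frac{3\pi}{b+i}\lesssim\theta. \tag{10}$$

The statements on norms now follow by multiplying the bounds in Items 1 and 3. The vectors $h_{\ell-1},h^*_{\ell-1}$ are non-negative because $\ell\ge2$, so $\theta_{\ell-1}\le\pi/2$. Therefore $1-\cos\theta_\ell\le(1+\nu)\kappa(\pi/2)=(1+\nu)(1-1/\pi)\le3/4$.

Let $\omega_i=(b+i-3)(b+i-2)(b+i-1)$. Whenever $b+i\ge4$, we have $\omega_i\sim(b+i)^3$, and (10) implies

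$$1-\theta_i/\pi\ge(1-6\nu d)\,\omega_i/\omega_{i+1}. \tag{11}$$

For $i\ge1$, combine (11) with Item 2 and $\kappa(\theta_i)\ge(1-\theta_i/\pi)(1-\cos\theta_i)$. The product telescopes, and

$$1-\cos\theta_\ell\gtrsim(1-\cos\theta_1)\,\omega_1/\omega_\ell\gtrsim\theta^2d^{-3}.$$

If $\theta\le2\pi/3$, then $b>4$ and (11) holds for $i=0$ as well. Moreover $a_0\omega_0=\omega_0\sin\theta\gtrsim b^2$. As long as $a_i\ge0$, Item 3 gives

$$a_{i+1}\omega_{i+1}\ge(1-6\nu d)\,a_i\omega_i-C\nu(b+i)^2 .$$

The subtracted terms add up to at most $C\nu d^3b^2$. For small $c$, induction shows $a_i\omega_i\ge a_0\omega_0/2$ for all $i\le\ell$. Hence

$$a_\ell\gtrsim\frac{b^2}{(b+\ell)^3}\ge\frac1{d^2(b+\ell)} .$$

Finally, $1/(b+\ell)\gtrsim\theta_\ell$ by (10), and $1/(b+\ell)\ge1/(bd)\gtrsim\theta/d$. ∎

### A.4 Good Points

We call $z$ *good* if $f$ is differentiable at $z$ and the following hold, with the constants that the next proof provides.

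- **(G1)** $\|P_zDf(z)\|\lesssim\Lambda$.
- **(G2)** $\Lambda\theta/(\gamma d)^2\lesssim\|P_zf(x^*)\|\lesssim\Lambda\theta$.
- **(G3)** If $\theta\le2\pi/3$, then
$$\langle Df(z)u^*,P_zf(x^*)\rangle\gtrsim\frac{\Lambda}{(\gamma d)^2}\Big(\|P_zf(x^*)\|+\frac{\Lambda\theta}d\Big).$$
- **(G4)** $\|f(z)\|\gtrsim\Lambda/\gamma$, $\ \|f(x^*)-f(z)\|\lesssim\gamma\theta\|f(z)\|$ and $\|G(z)-G(x^*)\|\lesssim\theta\|G(x^*)\|$.

This notion does not involve the noise.

**Lemma A.6.** *Each fixed unit vector $z\ne\pm x^*$ is good with probability at least $1-C^kde^{-t}$.*

*Proof.* Apply Lemma A.5 to $u^*$ and to all vectors of a $1/2$-net of the unit sphere of $z^\perp$, which has at most $5^k$ points. Condition on the hidden layers. Then apply Lemma A.3 with $W=W_d$, $h=h_\ell/\|h_\ell\|$, $h^*=h_\ell^*/\|h_\ell^*\|$ and $P=P_z$. As directions, use all the resulting $u_\ell$ and the unit tangent $w$ at $h$ towards $h^*$.

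By (A1), $f(z)=\|h_\ell\|\Psi(g)$. Since $P_z\Psi(g)=0$,

$$P_zDf(z)u=\|h_\ell\|\,P_zJWu_\ell,\qquad P_zf(x^*)=\|h_\ell^*\|\,P_z\Delta. \tag{12}$$

Together with $P_zDf(z)z=0$, the first identity and the net give (G1). The second gives $\|P_zf(x^*)\|\lesssim\Lambda\theta_\ell\lesssim\Lambda\theta$.

By (3), $\sqrt t\Lambda\le c\mu^2/d^2$ with $c$ as small as needed. Hence the right side of (8) is at least $a\mu^2/2$ whenever $a\gtrsim\theta_\ell/d^2$. For the direction $u_\ell^*$, this and Lemma A.5 give (G3). For the direction $w$ we have $a=\sin\theta_\ell$, so

$$\Lambda\|P_z\Delta\|\gtrsim\langle JWw,P_z\Delta\rangle\gtrsim\mu^2\theta_\ell\gtrsim\mu^2\theta d^{-3/2}.$$

This completes (G2).

Next, $\|\Psi(g)\|\ge\mu/2$ and

$$f(x^*)-f(z)=\|h_\ell^*\|\Delta+\big(\|h_\ell^*\|/\|h_\ell\|-1\big)f(z),$$

which gives the first two parts of (G4). For the last part, note that $n\ge\mu^2\ge Ct$. With probability at least $1-Ce^{-t}$, we therefore have $\|G(x^*)\|\gtrsim\sqrt n$ and

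$$\|G(z)-G(x^*)\|\le\|W_d(h_\ell-h_\ell^*)\|\lesssim\sqrt n\,\theta. \qquad ∎$$

### A.5 Convergence: Theorem 3.1

*Direction.* Let $z$ be good with $r_0\varepsilon/2\le\theta\le2\pi/3$, and let $v=Df(z)^TP_zy$. By (4), $\|\eta\|\le c\Lambda\theta/(\gamma^2d^3)$ with $c$ as small as needed. By (G1), the noise then removes at most half of the lower bound in (G3), and

$$\|v\|\lesssim\Lambda\big(\|P_zf(x^*)\|+\Lambda\theta/d\big).$$

For small $c_1$, it follows that $v\ne0$ and $\langle v,u^*\rangle\ge\chi\|v\|$.

*Contraction.* Suppose that an iteration of Descend starts with $\angle(x,x^*)\le R$, draws a good point $z$ and does not return. Then $\theta\le(1+\delta)R\le2\pi/3$. We claim that the new iterate $x'$ satisfies $\angle(x',x^*)\le(1-\delta)R$.

If $\theta\le R/2$, this holds because the step has length at most $R/4$. Otherwise the bound on the direction applies. The exponential map of the sphere at $z$ is $1$-Lipschitz, so

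$$\angle(x',x^*)^2\le\Big\|\frac{\chi R}4\frac v{\|v\|}-\theta u^*\Big\|^2\le R^2\Big((1+\delta)^2-\frac{3\chi^2}{16}\Big)\le(1-\delta)^2R^2 .$$

Consequently, if Descend$(x,r)$ starts within angle $\pi/2$ of $x^*$ and draws only good points, it returns a good point within angle $2r$.

*Selection and scaling.* One of $\pm e_1$ is within angle $\pi/2$ of $x^*$; call its run the correct run. Assume that the following draws are good: all draws of the correct run, the last draw of the other run, and all draws of the third run.

By (G2), the output of the correct run has $\|P_zy\|\le C\Lambda r_0+\|\eta\|$. A good point at angle larger than $\pi/2$ has $\|P_zy\|\ge c\Lambda/(\gamma d)^2-\|\eta\|$. For small $c_2$, the selected point is therefore within angle $\pi/2$ of $x^*$.

The third run then returns a good $z$ with $\theta\le2r_0\varepsilon$. By (G4) and (4),

$$\Big|\frac{\|y\|}{\|f(z)\|}-1\Big|\lesssim\gamma\theta+\frac{\gamma\|\eta\|}\Lambda\lesssim c_2\varepsilon .$$

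Both error bounds of the theorem follow from this estimate, (G4) and the homogeneity of $G$. The total number of iterations is $T\lesssim\gamma^4d^4\log(\gamma d/\varepsilon)$.

*Probability.* Fix the weights and the noise, and let $\mathcal B$ be the set of unit vectors that are not good. Let $V(R)$ be the volume of a cap of radius $R$. Until the first bad draw, each draw of the correct run and of the third run is uniform on a cap of radius $\delta R$ inside $\operatorname{Cap}(x^*,2R)$. The last draw of the other run is uniform on a cap of radius at least $\delta r_0/2$. Hence the algorithm fails with probability at most

$$Q=\sum_R\frac{\operatorname{vol}(\mathcal B\cap\operatorname{Cap}(x^*,2R))}{V(\delta R)}+\frac{\operatorname{vol}\mathcal B}{V(\delta r_0/2)} .$$

The sum runs over the deterministic radii of these two runs. Thus $Q$ depends on the weights and on $x^*$, but not on the noise.

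Concavity of the sine on $[0,\pi]$ gives $V(R')/V(R)\le(R'/R)^{k-1}$ for $R\le R'\le\pi$. By Fubini's theorem, Lemma A.6 and (3),

$$\mathbb EQ\le T\Big(\frac C{\delta r_0}\Big)^kd\,e^{-t}\le e^{-t/2}. \qquad ∎$$

### A.6 Variants: Corollaries 3.2 and 4.3

*Proof of Corollary 3.2.* With probability at least $1-de^{-N}\ge1-e^{-t}$, all $\|W_i\|\le C\sqrt N$. Then $f$ is $N^d$-Lipschitz. Take a net of the unit sphere of radius $c\varepsilon\gamma^{-4}d^{-5}N^{-d}$. It has at most $e^{t/8}$ points. By Markov's inequality, with probability at least $1-e^{-t/8}$ we have $Q\le e^{-t/4}$ for all of them.

Given a unit vector $x^*$, let $x'$ be the nearest point of the net. Write $y=f(x')+\eta'$ with $\eta'=\eta+f(x^*)-f(x')$. Since $\Lambda\ge1$, this noise is admissible for $x'$ after halving the constant in (4). Section A.5 gives $\|\hat x-x'\|\le\varepsilon$ with probability at least $1-e^{-t/4}$. Other lengths of $x^*$ follow by homogeneity. ∎

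*Proof of Corollary 4.3.* In (G1)–(G3), replace $P_zDf(z)$ by $Df(z)$ and $P_zf(x^*)$ by $f(x^*)-f(z)$, and drop (G4). The identities (12) become $Df(z)u=JWu_\ell$ and $f(x^*)-f(z)=\Delta$, and we have $Df(z)z=0$. None of these requires (A1). Lemma A.6 thus follows from Lemma A.3 with $P=I$. Section A.5 applies without the scaling step, which was the only use of (G4). ∎

## B Technical Supplements

**Lemma B.1.** *Let $\xi$ be standard Gaussian and $p\ge1$.*

1. *For every locally Lipschitz, integrable function $F$, we have $\|F(\xi)-\mathbb EF\|_{L^p}\lesssim\sqrt p\,\|\nabla F(\xi)\|_{L^p}$.*
2. *If $V$ is a $1$-Lipschitz map with $\|DV\|_F\le\Lambda$, then $\|V(\xi)-\mathbb EV\|_{L^p}\le\Lambda+C\sqrt p$.*

*Proof.* Item 1 is the Maurey–Pisier inequality [14]. For Item 2, the Gaussian Poincaré inequality in each coordinate gives $\mathbb E\|V-\mathbb EV\|\le\Lambda$. Now apply Item 1 to $\|V-\mathbb EV\|$. ∎

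*Proof of Lemma 2.1.* Let $v_j$ be the squared $L^2$ norm of the degree $j$ part of the Hermite expansion of $\Psi$. Differentiation lowers the degree by one and multiplies this quantity by $j$. Summing over $j\ge1$,

$$v=\sum_jv_j,\qquad\sum_jjv_j\le\Lambda^2,\qquad\mu^2=\sum_jj\,4^{1-j}v_j .$$

The upper bound follows from $j4^{1-j}\le1$. For the lower bound, drop the factor $j$ and apply Jensen's inequality with the weights $v_j/v$. ∎

The next lemma is a perturbed form of the angle contraction used in [8].

**Lemma B.2.** *Let $0<\theta\le\pi$, $\nu\ge0$ and $0\le\theta'\le\pi/2$ with $1-\cos\theta'\le(1+\nu)\kappa(\theta)$. Then $\theta'\le(1+\nu)\phi$, where $1/\phi=1/\theta+1/(3\pi)$.*

*Proof.* Let $w(s)=s^2/\pi-s1_{s>\phi}$. This function is non-negative on $[0,\phi]$ and non-positive on $(\phi,\theta]$. Since $\theta-\phi=\theta\phi/(3\pi)$,

$$\int_0^\theta w\,ds=\frac{\theta^3}{3\pi}-\frac{\theta^2-\phi^2}2\ge0 .$$

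The function $\sin s/s$ decreases on $(0,\pi]$, so

$$1-\cos\phi-\kappa(\theta)=\int_0^\theta w(s)\frac{\sin s}s\,ds\ge\frac{\sin\phi}\phi\int_0^\theta w\,ds\ge0 .$$

Hence $1-\cos\theta'\le(1+\nu)(1-\cos\phi)$. If $\theta'\le\phi$, there is nothing to prove. Otherwise the claim follows because $(1-\cos s)/s$ increases on $(0,\pi/2]$. ∎

**Lemma B.3.** *If $a\in\mathbb C^n$ is real or sums to zero, then $X=|\sum_ja_j\sigma(g_j)|$ has variance $\gtrsim\|a\|^2$.*

*Proof.* Let $\|a\|=1$ and $\zeta_j=\sigma(g_j)-\mathbb E\sigma(g_j)$. Then $X=|b+\sum_ja_j\zeta_j|$, where $b$ is real, and $b=0$ unless $a$ is real. The matrix $M_{jl}=\operatorname{Re}(a_j\bar a_l)$ has trace one and rank at most two, so $\|M\|_F^2\ge1/2$. We expand

$$X^2=b^2+\sum_j\big(M_{jj}\zeta_j^2+2b\operatorname{Re}(a_j)\zeta_j\big)+2\sum_{j<l}M_{jl}\zeta_j\zeta_l .$$

The summands are uncorrelated, and the covariance matrix of $(\zeta_j,\zeta_j^2)$ is non-singular. Therefore

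$$\operatorname{Var}X^2\gtrsim\|M\|_F^2+b^2\|\operatorname{Re}a\|^2\gtrsim1+b^2 .$$

Let $X'$ be an independent copy of $X$. Both $X-X'$ and $X-|b|$ have subgaussian norm $\lesssim1$. By the Cauchy–Schwarz inequality,

$$2\operatorname{Var}X^2=\mathbb E(X-X')^2(X+X')^2\le\sqrt{2\operatorname{Var}X}\,\sqrt{\mathbb E(X-X')^2(X+X')^4}\lesssim(1+b^2)\sqrt{\operatorname{Var}X}.$$

Comparing the two estimates gives $\operatorname{Var}X\gtrsim1$. ∎
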